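# A short proof of Vaidya's bound for minimizing convex functions over convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subseteq\mathbb R^n$ be a convex set given by a separation oracle. Suppose that $S$ lies in the ball of radius $2^L$ about the origin and, unless it is empty, contains a ball of radius $2^{-L}$. Vaidya proved that a deterministic algorithm can find a point of $S$, or show that there is none, with $O(nL)$ oracle calls and $O(M(n)nL)$ further operations of exact real arithmetic, where $M(n)$ is the cost of multiplying $n\times n$ matrices. We give a short, elementary proof of this theorem and of its counterpart for convex optimization, using a different algorithm. The algorithm keeps $O(n)$ valid inequalities whose normals sum to zero, and each iteration raises an explicit potential by a constant. The test point is the solution of one linear system. No barrier is minimized, and no proximity to a center has to be maintained.

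*Keywords:* Convex programming; Cutting plane methods; Separation oracle; Complexity

## 1. Introduction

A *separation oracle* for a convex set $S\subseteq\mathbb R^n$ takes a point $z$ and either confirms that $z\in S$ or returns a vector $c\ne0$ such that $c^{\mathrm T}(x-z)\ge0$ for all $x\in S$. The *feasibility problem* asks for a point of $S$. The *convex optimization problem* asks for a point of $S$ at which a given convex function is nearly minimal.

As in Vaidya's paper [16], we count exact operations on real numbers. Let $T$ be the cost of an oracle call. Let $M(n)$ bound the cost of multiplying two $n\times n$ matrices, with the usual convention that $M(n)/n^2$ is nondecreasing. We prove the following.

**Theorem.** *Let $0<r\le R$, let $S\subseteq[-R,R]^n$ be a convex set with a separation oracle, and let $N$ be an integer greater than $250\,n\ln(R/r)$. There is a deterministic algorithm which, given $R$ and $N$, either finds a point of $S$ or correctly reports that $S$ contains no Euclidean ball of radius $r$. It performs at most $N$ iterations, each consisting of at most one oracle call and $O(M(n))$ other arithmetic operations.*

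For a positive integer $L$, take $R=2^L$, $r=2^{-L}$ and $N=347nL$. This gives the main result of [16]: if $S$ lies in the ball of radius $2^L$ about the origin, and is either empty or contains a ball of radius $2^{-L}$, then the feasibility problem can be solved with $O(nL)$ oracle calls and
$$O(TnL+M(n)nL)$$
operations in all. Ordinary matrix multiplication gives $O(TnL+n^4L)$. The estimate in [16] has an additional term of order $n\ln n$ in the number of iterations, which is absorbed when $L\ge\ln n$. That term does not arise here.

Our algorithm is not the volumetric center method. What we prove again is Vaidya's complexity theorem, and his intermediate statements about volumetric centers are neither used nor reproved. Apart from basic linear algebra, we quote one fact, which [16] also needs: a nonsingular $n\times n$ matrix can be inverted in $O(M(n))$ operations [3].

Vaidya encloses $S$ in a polytope and queries a point near the minimizer of its volumetric barrier. His proof has to control the first two derivatives of the barrier, the movement of the minimizer when a constraint is added or deleted, and the Newton steps that approach the new minimizer. Anstreicher [1] simplified and sharpened this analysis. Bubeck [2, Section 2.3] gives a compact account that draws on interior point theory. Fan and Kim [7, Appendix A] obtain a short proof of an $O(n\ln(nR/r))$ query bound from the Cauchy–Binet formula. They compute each center by the ellipsoid method, which gives polynomial time but not the operation count above. Ene and Nguyen [6] work with a sum of volumetric and logarithmic barriers and recenter by Newton's method.

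Faster algorithms are known. Those of Lee, Sidford and Wong [11] and of Jiang, Lee, Song and Wong [9] are randomized. A recent preprint of Obozov and Gasnikov [14] gives a deterministic method with optimal query bounds and $O(n^2)$ operations per iteration. These methods also follow a center, and they add machinery for maintaining leverage scores or inverses. We claim no improvement on their bounds. Our contribution is a proof in which the analysis of centering is absent, and two elementary matrix lemmas suffice.

Several ingredients come from earlier work.

- From [16] we take the use of a log-determinant potential, and the idea of keeping $O(n)$ constraints by giving up one of least weight.
- Our potential is a form of the dual objective for the largest ellipsoid inscribed in a polytope (see [17] for such duals), and inequality (5) below is weak duality. Cutting through the center of that ellipsoid is the method of Tarasov, Khachiyan and Erlikh [15]. We never compute the ellipsoid.
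- One of our two steps is a Frank–Wolfe step [8] toward the $\ell_1$ position of Lewis [12]. In that position the numbers $w_i$ below are the $\ell_1$ Lewis weights [4].
- Replacing cuts by nonnegative combinations of them is familiar from the method of simplices [18] and from aggregation in bundle methods [10]. Such combinations serve as certificates for cutting plane methods in [5, 13].

The reason no center is needed is as follows. We absorb a cut with normal $c$ by giving it a small weight $\varepsilon$ and rescaling the old inequalities so that the normals again sum to zero. To first order, the effect of this rescaling on the potential is linear in $c$, with coefficients that are affine in the test point. By solving $n$ linear equations we can therefore make it vanish for every possible reply. The cut itself gains $\varepsilon$. The remaining losses are $O(\varepsilon^2)$ from the rescaling and $O(n/m)$ from keeping the number of inequalities at $m$.

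Section 2 describes the algorithm and deduces the Theorem from a Convergence Lemma. Section 3 proves that lemma from two matrix lemmas. Section 4 treats convex optimization, Section 5 removes square roots from the algorithm, and Section 6 proves the matrix lemmas.

## 2. An overview of the algorithm

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the coordinate vectors. Fix
$$m=1000(n+1),\qquad \varepsilon=1/100 .$$
Sums over $i$ run from $1$ to $m$.

The algorithm stores affine functions $\ell_i(x)=a_i^{\mathrm T}x-b_i$ and vectors $u_i\in\mathbb R^n$, for $1\le i\le m$. We call these data *admissible* if

- **(A1)** $\ell_i(x)\ge0$ for all $x\in S$ and all $i$;
- **(A2)** $\sum_i a_i=0$;
- **(A3)** $\|u_i\|\le1$ for all $i$;
- **(A4)** the matrix $B=\sum_i a_iu_i^{\mathrm T}$ has positive determinant.

By (A2), the sum $Z=\sum_i\ell_i(x)$ does not depend on $x$. The *potential* is
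$$\Phi=\ln\det B-Z .$$

Initially, $2n$ of the pairs $(\ell_i,u_i)$ are
$$\Bigl(\frac{R+x_k}{2R},\ e_k\Bigr),\qquad\Bigl(\frac{R-x_k}{2R},\ -e_k\Bigr),\qquad 1\le k\le n,$$
and the others are $(0,0)$. These data are admissible, with $B=I/R$ and $Z=n$. The initial potential is therefore
$$\Phi_0=-n\ln R-n. \tag{1}$$

An iteration begins by writing
$$B^{-1}a_i=w_iv_i,\qquad w_i\ge0,\quad\|v_i\|=1,$$
with $v_i=e_1$ if $a_i=0$. The definition of $B$ gives the identity
$$\sum_i w_iv_iu_i^{\mathrm T}=I,\qquad\text{and hence}\qquad\sum_i w_i\,u_i^{\mathrm T}v_i=n. \tag{2}$$
Put
$$\theta=\sum_i w_i-n=\sum_i w_i(1-u_i^{\mathrm T}v_i)\ge0 .$$
This number measures how far the $u_i$ are from the $v_i$, and it decides which step is taken.

**Case 1: $\theta\le1$ (add a cut).** Let $z$ be the solution of
$$\sum_i\bigl(\ell_i(z)-w_i\,u_i^{\mathrm T}v_i\bigr)u_i=0. \tag{3}$$
This is a linear system with the nonsingular matrix $B^{\mathrm T}$. Call the oracle at $z$, and stop if it confirms that $z\in S$. Otherwise multiply the returned vector $c$ by a positive number so that $q=B^{-1}c$ is a unit vector. Put $t_i=\varepsilon\,u_i^{\mathrm T}q$, and choose an index $j$ with $w_j$ smallest. The new data are
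$$
\begin{aligned}
\ell_i'(x)&=(1-t_i)\,\ell_i(x), & u_i'&=u_i\qquad(i\ne j),\\
\ell_j'(x)&=(1-t_j)\,\ell_j(x)+\varepsilon\,c^{\mathrm T}(x-z),\qquad & u_j'&=q .
\end{aligned}\tag{4}
$$

**Case 2: $\theta>1$ (turn the vectors).** Keep the functions $\ell_i$, and for every $i$ put
$$u_i'=u_i+\frac{v_i-u_i}{16\,\theta}.$$

If $N$ iterations pass without stopping, the algorithm reports that $S$ contains no ball of radius $r$.

**Convergence Lemma.** *An iteration that starts from admissible data and does not stop produces admissible data and increases $\Phi$ by at least $1/250$.*

The proof is in Section 3. We first deduce the Theorem.

### The number of iterations

Suppose that $S$ contains the ball of radius $r$ about a point $y$. We show that all admissible data satisfy
$$\Phi\le-n\ln r-n. \tag{5}$$
By (A1) we have $\ell_i(y)\ge r\|a_i\|$, so $Z\ge r\sum_i\|a_i\|$. By the polar decomposition, there is an orthogonal matrix $Q$ such that $QB$ is symmetric and positive definite. Applying $\ln s\le s-1$ to the eigenvalues of $rQB$ gives
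$$n\ln r+\ln\det B\le r\operatorname{tr}(QB)-n=r\sum_i u_i^{\mathrm T}Qa_i-n\le r\sum_i\|a_i\|-n\le Z-n .$$
This is (5).

By (1) and (5), the potential can rise by at most $n\ln(R/r)$ in total. By the Convergence Lemma, $N$ iterations without stopping would raise it by more than that. So the algorithm finds a point of $S$ whenever $S$ contains a ball of radius $r$.

### The number of arithmetic operations

Since $m=O(n)$, forming $B$, $B^{-1}$ and all the vectors $B^{-1}a_i$ takes one inversion and a bounded number of products of $n\times n$ matrices. The solution of (3) is
$$z=(B^{-1})^{\mathrm T}\sum_i(b_i+w_i\,u_i^{\mathrm T}v_i)\,u_i .$$
This and the rest of the iteration take $O(n^2)$ operations. They include at most $m+1$ square roots, which Section 5 shows how to avoid. An iteration thus costs $O(M(n))$ operations and at most one oracle call, and the Theorem follows.

**Remark.** Although the proof does not use volumes, the geometric decrease of volume established in [16] holds here too. Let $P=\{x:\ell_i(x)\ge0\text{ for all }i\}$, which contains $S$, and suppose that $P$ is nonempty. For $x\in P$, the vector $B^{\mathrm T}x-\sum_ib_iu_i=\sum_i\ell_i(x)u_i$ has norm at most $Z$. After $k$ iterations, therefore,
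$$\operatorname{vol}(P)\le\frac{(2Z)^n}{\det B}=(2Z)^ne^{-Z}e^{-\Phi}\le(2n/e)^ne^{-\Phi}\le(2nR)^ne^{-k/250}.$$

## 3. Adding a cut and turning the vectors $u_i$

We use two lemmas, which are proved in Section 6. The first estimates the determinant near the identity.

**Lemma 1.** *If $X$ is a real square matrix with $\|X\|_F\le1/2$, then $\det(I+X)>0$ and*
$$\ln\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2 .$$

The second bounds the error term of Lemma 1 in terms of $\theta$.

**Lemma 2.** *Suppose that $w_i\ge0$, $\|u_i\|\le1$ and $\|v_i\|\le1$ for all $i$, and that (2) holds. Let $\theta=\sum_iw_i-n$. Then, for all $\xi,y_1,\dots,y_m\in\mathbb R^n$,*

(a) $\sum_i w_i\|v_i-u_i\|^2\le2\theta$;

(b) $\sum_i w_i(u_i^{\mathrm T}\xi)^2+\sum_i w_i(v_i^{\mathrm T}\xi)^2\le(2+2\theta)\|\xi\|^2$;

(c) $\bigl\|\sum_i w_iv_iy_i^{\mathrm T}\bigr\|_F^2\le(2+2\theta)\sum_i w_i\|y_i\|^2$.

**Proof of the Convergence Lemma.** Primes denote quantities after the iteration. Define $X$ by $B^{-1}B'=I+X$. In each case we check (A1)–(A3) and show that $\|X\|_F\le1/2$. Lemma 1 then gives (A4) and
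$$\Phi'-\Phi\ge(Z-Z')+\operatorname{tr}X-\|X\|_F^2. \tag{6}$$

*Case 1: $\theta\le1$.* Since $|t_i|\le\varepsilon<1$, each $\ell_i'$ is a nonnegative combination of functions that are nonnegative on $S$. So (A1) holds. We have $\sum_it_ia_i=\varepsilon Bq=\varepsilon c$, and hence $\sum_ia_i'=\sum_ia_i-\varepsilon c+\varepsilon c=0$. This is (A2). Condition (A3) holds because $q$ is a unit vector.

By (4),
$$B'=\sum_i(1-t_i)a_iu_i^{\mathrm T}+\varepsilon cq^{\mathrm T}+(1-t_j)a_j(q-u_j)^{\mathrm T}.$$
Thus $X=\varepsilon qq^{\mathrm T}-Y+E$, where
$$Y=\sum_it_iw_iv_iu_i^{\mathrm T},\qquad E=(1-t_j)\,w_jv_j(q-u_j)^{\mathrm T}.$$

Evaluate the constant sums $Z$ and $Z'$ at $z$, where the new cut vanishes. Taking the inner product of (3) with $\varepsilon q$, we obtain
$$Z-Z'=\sum_it_i\ell_i(z)=\sum_it_iw_i\,u_i^{\mathrm T}v_i=\operatorname{tr}Y .$$
So the trace of $Y$ cancels in (6), which becomes
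$$\Phi'-\Phi\ge\varepsilon\|q\|^2+\operatorname{tr}E-\|X\|_F^2. \tag{7}$$

It remains to bound $Y$ and $E$. Lemma 2(c) with $y_i=t_iu_i$, followed by Lemma 2(b) with $\xi=\varepsilon q$, gives
$$\|Y\|_F^2\le4\sum_iw_it_i^2\le16\varepsilon^2 .$$
The choice of $j$ gives $w_j\le(n+\theta)/m\le0.001$. Since $E$ has rank at most one,
$$|\operatorname{tr}E|\le\|E\|_F\le2(1+\varepsilon)w_j\le0.003 .$$
Hence $\|X\|_F\le5\varepsilon+0.003=0.053$, and (7) yields
$$\Phi'-\Phi\ge0.01-0.003-0.053^2>0.0041>1/250 .$$

*Case 2: $\theta>1$.* The functions $\ell_i$ do not change, so (A1) and (A2) hold and $Z'=Z$. Each $u_i'$ is a convex combination of $u_i$ and $v_i$, so (A3) holds. Now
$$X=\frac1{16\theta}\sum_iw_iv_i(v_i-u_i)^{\mathrm T},$$
and (2) gives
$$\operatorname{tr}X=\frac1{16\theta}\Bigl(\sum_iw_i\|v_i\|^2-n\Bigr)=\frac1{16}. \tag{8}$$
By Lemma 2(c) with $y_i=v_i-u_i$, Lemma 2(a), and $\theta>1$,
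$$\|X\|_F^2\le\frac{(2+2\theta)\,2\theta}{256\,\theta^2}\le\frac1{32}.$$
So (6) gives $\Phi'-\Phi\ge1/32$. $\square$

## 4. Adapting the algorithm to the convex optimization problem

Let $g$ be a convex function with minimum value $g^*$ on $S$, and let $\gamma>0$. As in [16], assume that $S$ lies in the ball of radius $2^L$ about the origin, and that
$$S_\gamma=\{x\in S:\ g(x)\le g^*+\gamma\}$$
contains a ball of radius $2^{-L}$. Assume also that at any $z\in S$ we can evaluate $g(z)$ and find $c\ne0$ such that $c^{\mathrm T}(x-z)\ge0$ whenever $g(x)\le g(z)$. The negative of a nonzero subgradient will do; a zero subgradient shows that $z$ is optimal, and we may then stop. Let $T$ cover these computations as well.

Run $N=347nL$ iterations with $R=2^L$, making one change. When a test point $z$ is confirmed to lie in $S$, record it and continue with the vector $c$ supplied by $g$. At the end, output a recorded point with the least value of $g$. The iterations are well defined for arbitrary nonzero replies $c$, by the Convergence Lemma applied to the empty set.

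Suppose that no recorded point lies in $S_\gamma$. Each cut then comes either from the oracle for $S$ or from a point $z$ with $g(z)>g^*+\gamma$. In both cases $c^{\mathrm T}(x-z)\ge0$ on $S_\gamma$. The run is therefore a run of the feasibility algorithm for $S_\gamma$ that lasts $N$ iterations without stopping. This contradicts the bound of Section 2.

Hence the output is a point $x\in S$ with $g(x)-g^*\le\gamma$. It is found with $O(nL)$ oracle calls and $O(TnL+M(n)nL)$ operations.

## 5. A variant without square roots

Square roots are used only to normalize the vectors $v_i$ and $q$. It is enough to choose the scalings so that their squared norms lie in $[1-1/m,\,1]$. We keep the exact relations $B^{-1}a_i=w_iv_i$ and $B^{-1}c=q$, and the definition $\theta=\sum_iw_i-n$.

Identity (2), Lemma 2, and the proofs of admissibility and of the norm bounds are unaffected. Only two traces change. The right side of (7) loses at most $\varepsilon/m$. The trace in (8) loses at most $(n+\theta)/(16\theta m)\le1/16000$, since $\theta>1$ there. Both losses are below $0.0001$, so the gain in each case still exceeds $1/250$.

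To normalize a vector $p\ne0$ to this accuracy, start with $w=\sum_k|p_k|$, which lies between $\|p\|$ and $\sqrt n\,\|p\|$. Then repeat Heron's step $w\leftarrow\frac12(w+p^{\mathrm T}p/w)$. Each step preserves $w\ge\|p\|$ and at least halves $w-\|p\|$, so $p/w$ is as required after $O(\ln m)$ steps. All the normalizations in an iteration cost $O(m(n+\ln m))=O(n^2)$ operations. The Theorem therefore holds using only the four arithmetic operations and comparisons.

## 6. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $s=\|X\|_F\le1/2$. Every complex eigenvalue $\lambda$ of $X$ has $|\lambda|\le s$. Summing the power series of $\ln(1+\lambda)$ over the eigenvalues gives
$$\det(I+X)=\exp\Bigl(\sum_{k\ge1}\frac{(-1)^{k+1}}k\operatorname{tr}X^k\Bigr)>0 .$$
For $k\ge2$, the Cauchy–Schwarz inequality gives $|\operatorname{tr}X^k|\le\|X\|_F\|X^{k-1}\|_F\le s^k$. The terms with $k\ge2$ thus have total absolute value at most $s^2/(2(1-s))\le s^2$. $\square$

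**Proof of Lemma 2.** For (a), multiply the inequality $\|v_i-u_i\|^2\le2-2u_i^{\mathrm T}v_i$ by $w_i$, sum over $i$, and use (2).

The left side of (b) equals
$$2\sum_iw_i(\xi^{\mathrm T}v_i)(u_i^{\mathrm T}\xi)+\sum_iw_i\bigl((v_i-u_i)^{\mathrm T}\xi\bigr)^2 .$$
The first term is $2\|\xi\|^2$ by (2). The second is at most $2\theta\|\xi\|^2$ by Cauchy–Schwarz and (a).

For (c), let $V$ and $C$ be the matrices with columns $\sqrt{w_i}\,v_i$ and $\sqrt{w_i}\,y_i$. By (b), $\|V^{\mathrm T}\xi\|^2\le(2+2\theta)\|\xi\|^2$ for all $\xi$, so the operator norm of $V$ is at most $\sqrt{2+2\theta}$. Hence $\|VC^{\mathrm T}\|_F^2\le(2+2\theta)\|C\|_F^2$, which is (c). $\square$
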